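\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cleveref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Def}{\operatorname{Def}}
\newcommand{\Hilb}{\operatorname{Hilb}}

\title{H\"older exponents of the intrinsic distance between low-rank tensors}
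\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensors of border rank at most $r$ form a length space. For rank-$1$ tensors and for matrices, its intrinsic distance is at most a constant times the Euclidean distance. We show that for tensors of fixed order $d\ge3$ and side lengths $n_1,n_2\ge r$, $n_3\ge8$, the best H\"older exponent relating the two distances is $2^{-r^{\Theta(1)}}$ as $r\to\infty$. This holds over $\RR$ and $\CC$, and in every warped geometry. Such small exponents occur even at tensors of rank $r$ whose decompositions all have finite condition number. We construct real $n\times n\times8$ tensors near which the rank-$r$ tensors form exactly two smooth sheets. Up to smooth factors, the intersection of the sheets can be the germ of any integer polynomial system at a real solution, with $r$ polynomial in the size of the system. Without the bound on $r$, the construction also applies to symmetric tensors in eight variables of large even order. Consequences for low-rank approximation and Fr\'echet means are presented.
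\end{abstract}

\section{Introduction}

Let $\KK$ be $\RR$ or $\CC$. The $\bk$th \emph{Segre--Veronese manifold} is the set
\[
\cS^\bk:=\{\lambda\,\bu_1^{\otimes k_1}\otimes\cdots\otimes\bu_d^{\otimes k_d}\mid \lambda\in\KK\setminus\{0\},\ \bu_i\in\KK^{n_i}\setminus\{0\}\}
\]
of partially symmetric rank-$1$ tensors. Its $r$th \emph{secant variety} $\sigma_r^\bk$ is the Euclidean closure of the set of sums of at most $r$ elements of $\cS^\bk$; over $\RR$, it is only semialgebraic. It consists of the matrices of rank at most $r$ if $\bk=(1,1)$, of the tensors of border rank at most $r$ if $\bk=(1,\dots,1)$, and of the symmetric tensors of border Waring rank at most $r$ if $\bk=(k)$.

Two tensors $\cP,\cQ\in\sigma_r^\bk$ have a Euclidean distance $\|\cP-\cQ\|$ and an \emph{intrinsic distance} $\dist(\cP,\cQ)$, the infimum of the lengths of the curves in $\sigma_r^\bk$ that join them. Jacobsson, Swijsen, Van der Veken, and Vannieuwenhoven \cite{JSVV} computed the latter for $r=1$, in a family of warped geometries that contains the Euclidean one. They point out how little is known for higher ranks. The first question there is whether low-rank tensors that are close can be joined by a short curve of low-rank tensors:
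\begin{equation}\label{eq:holder}
\dist(\cP,\cQ)\le c\,\|\cP-\cQ\|^\theta\qquad\text{for all }\cP,\cQ\in\sigma_r^\bk\text{ of norm at most }1.
\end{equation}
The \emph{H\"older exponent} $\theta(\sigma_r^\bk)$ is the supremum of the $\theta\in(0,1]$ for which \cref{eq:holder} holds with some constant $c$.

This exponent is positive by a general property of compact semialgebraic sets \cite{KO}. It equals $1$ for $r=1$, where $\sigma_1^\bk$ is a cone over a compact manifold. It also equals $1$ for matrices and symmetric matrices of every rank, as Kerner, Pedersen, and Ruas \cite{KPR} proved, extending \cite{KKKL}. We know of no earlier estimate for higher secant varieties of tensors of order at least three.

\subsection{Applications of the intrinsic distance}
Inequality \cref{eq:holder} matters in (i) optimization and (ii) statistics. First, a descent method that follows a curve in $\sigma_r^\bk$ must travel at least the intrinsic distance to the solution, while the residual it observes is Euclidean. Second, the Fr\'echet mean, used in \cite{JSVV} to average rank-$1$ tensors, is defined by the intrinsic distance, while noise in the data is measured in the Euclidean norm.

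\subsection{Contributions}
Our main result determines the decay of the H\"older exponent up to the power of $r$. Fix $d\ge3$. There are constants $\kappa_1,\kappa_2>0$ such that
\begin{equation}\label{eq:main}
2^{-r^{\kappa_1}}\le\theta\bigl(\sigma_r^{(1,\dots,1)}\bigr)\le2^{-r^{\kappa_2}}
\end{equation}
for all sufficiently large $r$ and all $n_1,n_2\ge r$, $n_3\ge8$; see \cref{thm:lower,thm:upper}. The left inequality holds for every fixed $\bk$ and all side lengths. Warping does not affect either bound.

One might expect small exponents to come from tensors whose rank exceeds their border rank, or whose decompositions have infinite condition number. Neither is needed. \Cref{thm:universal} provides $n\times n\times8$ tensors near which the secant variety consists of two smooth sheets of rank-$r$ tensors with bounded condition numbers. The sheets meet in the locus where the decomposition is not unique, and this locus can have any singularity that an integer polynomial system has at a real solution. If it is $x^N=0$, then the sheets are tangent to order $N$, and changing sheets requires a long detour. \Cref{thm:veronese} gives the same picture for symmetric tensors of large even order, without a bound on $r$. We do not prove the right inequality of \cref{eq:main} for symmetric tensors of fixed order.

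Tensors with two decompositions supported on a curve are known from the elliptic curves of Chiantini and Ciliberto \cite{CC}. Closest to our construction are the ternary forms of Angelini and Chiantini \cite{AC}, which come from complete intersections and give crossing sheets of a secant variety. Arbitrary singularities were found in configuration spaces by Mn\"ev \cite{Mnev} and in Hilbert schemes of smooth curves by Vakil \cite{Vakil}. The step that connects these subjects is \cref{prop:transfer}: for the tensors we construct, every deformation that preserves both decompositions comes from a deformation of the curve.

\subsection{Outline}
\Cref{sec:holder} proves the left inequality of \cref{eq:main} and computes the exponent of two tangent sheets. The tensors are constructed in \cref{sec:two}. The intersection of their sheets is determined in \cref{sec:intersection}, which yields the right inequality. \Cref{sec:application} returns to the two applications. Three technical proofs are given in \cref{sec:appendix}.

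\subsection*{Notation}
Tensors and manifolds of tensors are typeset in calligraphic letters. We drop $\bk$ when it is clear. A decomposition is a way of writing a tensor as a sum of $r$ elements of $\cS$, up to order. Its \emph{condition number} \cite{BV} is the inverse of the smallest singular value of the differential of the addition map $\Sigma\colon\cS^r\to\sigma_r$. We write $f\lesssim g$ if $f\le cg$ for a constant $c$ that may depend on the set under study, and $f\asymp g$ if also $g\lesssim f$.

The canonical bundle of a smooth variety $X$ is $K_X$, and $\sim$ is linear equivalence. A sheaf is \emph{acyclic} if all its cohomology vanishes. Geometric properties of real varieties refer to their complexifications.

\section{H\"older exponents of secant varieties}\label{sec:holder}

We begin with two observations. First, the $\alpha$-warped metric of \cite{JSVV} multiplies the length of spherical directions by $\alpha>0$. It changes the length of every curve by a factor between $\min(1,\alpha)$ and $\max(1,\alpha)$, so all warped geometries have the same H\"older exponent.

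Second, embed a space of tensors isometrically in a larger one, by increasing some $n_i$ or by tensoring with a unit vector. The orthogonal projection onto the smaller space preserves $\sigma_r$ and does not increase lengths. Hence \emph{enlarging the format does not change intrinsic distances}.

\subsection{A lower bound}
The following effective form of \cref{eq:holder} is proved in \cref{app:semialgebraic}.

\begin{lemma}\label{lem:semialgebraic}
Fix $b\in\mathbb N$. Let $X\subset\RR^m$, $m\ge2$, be compact and connected. Suppose that $X$ is defined by a first-order formula with at most $b$ quantifier blocks, at most $m^b$ variables, and polynomials of degree at most $m^b$. Then its intrinsic distance satisfies $\dist_X(x,y)\lesssim\|x-y\|^{1/q}$ for some $q\le2^{m^{O(1)}}$, where $O(1)$ depends only on $b$.
\end{lemma}

\begin{theorem}[Lower bound on the exponent]\label{thm:lower}
For every $\bk$ there is a constant $\kappa_1$ such that $\theta(\sigma_r^\bk)\ge2^{-r^{\kappa_1}}$ for all $r\ge2$ and all $n_1,\dots,n_d$.
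\end{theorem}
\begin{proof}
Elements of $\sigma_r$ have multilinear ranks at most $r$, so any two lie in a common subspace of a format with all $n_i\le2r$. By the second observation, we may assume $n_i=2r$. The ambient space then has real dimension $m=r^{O(1)}$. A tensor lies in $\sigma_r$ if and only if, for all $\epsilon>0$, some sum of at most $r$ rank-$1$ tensors is within $\epsilon$ of it. Thus \cref{lem:semialgebraic} applies to the intersection of $\sigma_r$ with the closed unit ball, which is star-shaped.
\end{proof}

\subsection{Two tangent sheets}
The \emph{local exponent} $\theta_\cT$ at $\cT\in\sigma_r$ is defined like $\theta(\sigma_r)$, with $\cP$ and $\cQ$ ranging over some neighborhood of $\cT$. Since $\sigma_r$ is a cone, $\theta(\sigma_r)\le\theta_\cT$.

Two germs of analytic spaces, possibly nonreduced, are \emph{stably isomorphic} if they become isomorphic after each is multiplied by a smooth germ. The intersection of two submanifolds is always given the structure defined by the sum of their ideals.

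\begin{lemma}\label{lem:sheets}
Suppose that $\sigma_r=\cM_1\cup\cM_2$ near $\cT$, where $\cM_1,\cM_2$ are analytic submanifolds through $\cT$. Suppose that the germ of $\cM_1\cap\cM_2$ is stably isomorphic to $\{x^N=0\}$, with $N\ge2$. Then $\theta_\cT=1/N$. Moreover, there are $\cP_t\in\cM_1$, tending to $\cT$ as $t\downarrow0$, whose nearest points $\cQ_t\in\cM_2$ satisfy
\[
\|\cP_t-\cQ_t\|\asymp t^N\quad\text{and}\quad\dist(\cP_t,\cQ_t)\asymp t.
\]
Both are at Euclidean distance $\asymp t$ from $\cM_1\cap\cM_2$, and every curve in $\sigma_r$ joining them contains a point at Euclidean distance $\gtrsim t$ from $\cP_t$.
\end{lemma}
\begin{proof}
Write $\cM_2$ as the zero set of a submersion, and let $\phi$ be its restriction to $\cM_1$. The Euclidean distance from $\cP\in\cM_1$ to $\cM_2$ is $\asymp\|\phi(\cP)\|$. Let $\delta(\cP)$ be the Euclidean distance from $\cP$ to $\cM_1\cap\cM_2$.

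For some $j$, the quotient of the local ring of $\cM_1\times\KK^j$ by $(\phi)$ is $\KK\{x,v\}/(x^N)$, where $v$ is a tuple of variables. Lift $x$ and $v$, and complete them to a coordinate system by elements $y$ of $(\phi)$. Then $(\phi)=(x^N,y)$, so
\[
\|\phi\|\asymp|x|^N+\|y\|\quad\text{and}\quad\delta\asymp|x|+\|y\|.
\]
In particular, $\delta^N\lesssim\|\phi\|$.

Within one sheet, the intrinsic and Euclidean distances are comparable. If $\cP\in\cM_1$ and $\cQ\in\cM_2$, then passing through a point of $\cM_1\cap\cM_2$ nearest to $\cP$ gives
\[
\dist(\cP,\cQ)\lesssim\delta(\cP)+\|\cP-\cQ\|\lesssim\|\cP-\cQ\|^{1/N}.
\]
Let $\cP_t$ be the projection to $\cM_1$ of $(x,v,y)=(t,0,0)$. Then $\delta(\cP_t)\asymp t$ and $\|\cP_t-\cQ_t\|\asymp t^N$. By connectedness, a curve from $\cP_t$ to $\cQ_t$ either meets $\cM_1\cap\cM_2$ or leaves a fixed neighborhood of $\cT$. All claims follow.
\end{proof}

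\section{Tensors with two decompositions}\label{sec:two}

In this section, $\bk=(1,1,1)$. We encode a polynomial system in an algebraic curve and use the residue theorem on that curve to write one tensor in two ways. Then we show that every nearby decomposition is a perturbation of one of the two.

\subsection{The curve}
A \emph{system of size $s\ge2$} has at most $s$ unknowns and between one and $s$ equations, each of one of the forms
\begin{equation}\label{eq:system}
z_k=z_i+z_j,\qquad z_k=z_iz_j,\qquad z_k=z_i,\qquad z_k=1,\qquad z_k=0,
\end{equation}
with $i,j,k$ distinct. It comes with a real solution $z^\star$, and we identify it with the germ $Y$ of its solution scheme at $z^\star$. Naming intermediate results puts every integer polynomial system in this form. By repeated squaring, $x^N=0$ has size $O(\log N)$.

We use the language of deformation theory \cite{Sernesi} over local Artin $\RR$-algebras $R$ with residue field $\RR$. A \emph{small extension} is a surjection $R'\to R$ with a one-dimensional kernel $\RR\epsilon$. A lifting to $R'$ includes an identification of its restriction with the object being lifted. A morphism $F\to G$ of deformation problems is \emph{smooth} if, for every small extension and every object of $F$ over $R$, each lifting of its image comes from a lifting of the object. We write $\approx$ for the equivalence relation generated by smooth morphisms.

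All problems below have hulls by Schlessinger's theorem, and a smooth morphism makes one hull a power series ring over the other \cite[Chapter 2]{Sernesi}. Formally isomorphic analytic germs are isomorphic \cite{Artin}. Therefore, two germs of real schemes that are related by $\approx$ are stably isomorphic, over both $\RR$ and $\CC$.

For a curve $C\subset\PP^7$, let $\Hilb_C$ be the problem of deforming $C$ in $\PP^7$. Put $H=\OO_C(1)$, and let $W$ be the $8$-dimensional space of linear forms. A triple $\bw\in W^3$ without a common zero on $C$ defines a rank-$2$ bundle $E_\bw$ with determinant $H$ by
\begin{equation}\label{eq:E}
0\longrightarrow H^{-1}\overset{\bw}{\longrightarrow}\OO_C^3\longrightarrow E_\bw\longrightarrow0.
\end{equation}

\begin{proposition}\label{prop:curve}
For every system $Y$ of size $s$, there is a smooth connected real curve $C\subset\PP^7$ with real points such that:
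\begin{enumerate}
\item its degree $e$ is even, its genus $g$ is positive, and $e,g\le s^{O(1)}$;
\item $\Hilb_C\approx Y$;
\item $E_\bw\otimes M$ is acyclic for some triple $\bw$ and some line bundle $M$.
\end{enumerate}
\end{proposition}

This is Vakil's theorem \cite[M1a]{Vakil} in the real and effective form that we need. It is proved in \cref{app:curve}.

\subsection{The tensor}
Fix such a curve and integers
\begin{equation}\label{eq:nr}
n>6(g+e),\qquad r=n+e/2.
\end{equation}
Let $A$ be a real line bundle of degree $n+g-1$. By Riemann--Roch, the bundle $M$ above has degree $g-1-e/2=\deg A-r$. Acyclicity is an open condition, every divisor class of degree $r$ is effective, and the real points of $C$ are Zariski dense. We can therefore choose disjoint divisors $D\not\sim D'$, each consisting of $r$ distinct real points, such that
\begin{equation}\label{eq:acyclic}
E_\bw\otimes A(-D)\quad\text{and}\quad E_\bw\otimes A(-D')\quad\text{are acyclic.}
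\end{equation}
With $D,D'$ fixed, \cref{eq:acyclic} holds on a dense open set of triples $\bw$. We call these triples \emph{good}.

Put $L=K_C(D+D')$ and $B=L\otimes A^{-1}\otimes H^{-1}$. Then $\deg B=\deg A$, and both bundles are very ample with $n$ independent sections. Our space of tensors is
\[
\VV:=\bigl(\HH^0(A)\otimes\HH^0(B)\otimes W\bigr)^*\cong\KK^{n\times n\times8}.
\]
The three linear systems embed $C$ in the projectivization $X=\PP^{n-1}\times\PP^{n-1}\times\PP^7$ of $\cS$.

Multiplication of sections is a map $\VV^*\to\HH^0(L)$. Equivalently, it is a $\VV$-valued meromorphic $1$-form $\omega$ on $C$ with simple poles along $D+D'$. In a local trivialization of $L$, it is a map to $\cS$. Its residues $\cX_p$ are thus real rank-$1$ tensors, and the residue theorem gives
\begin{equation}\label{eq:T}
\cT:=\sum_{p\in D}\cX_p=\sum_{p\in D'}(-\cX_p).
\end{equation}

For an effective divisor $G$ on $C$, let $\langle G\rangle\subset\VV$ be its linear span, that is, the annihilator of the kernel of $\VV^*\to\HH^0(L|_G)$. Call $G$ \emph{independent} if $\dim\langle G\rangle=\deg G$.

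\begin{lemma}\label{lem:divisors}
An effective divisor $G$ of degree at most $2r$ is independent unless $G\sim D+D'$. The only effective divisors of degree $r$ whose span contains $\cT$ are $D$ and $D'$.
\end{lemma}
\begin{proof}
The map $\HH^0(A)\otimes\HH^0(B)\to\HH^0(A\otimes B)$ is onto because both degrees are at least $2g+1$ \cite{Mumford70}. So is $\HH^0(A\otimes B)\otimes W\to\HH^0(L)$, because $A\otimes B$ is $0$-regular on $\PP^7$. Hence $\VV^*\to\HH^0(L)$ is onto, and $G$ is independent if $\HH^1(L(-G))=0$. This space is dual to $\HH^0(\OO_C(G-D-D'))$, which proves the first claim.

Let $\cT\in\langle G\rangle$ with $\deg G=r$ and $G\ne D$. If $\max(G,D)$ were independent, a dimension count would give $\langle G\rangle\cap\langle D\rangle=\langle\min(G,D)\rangle$. Then $\cT$ would be spanned by a proper subset of the independent tensors $\cX_p$, $p\in D$, contradicting \cref{eq:T}. So $\max(G,D)\sim D+D'$. Comparing degrees, $\max(G,D)=G+D$, and thus $G\sim D'$. Likewise, $G\ne D'$ implies $G\sim D$. Since $D\not\sim D'$, the second claim follows.
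\end{proof}

\subsection{Strassen's flattening}
For $\cP\in\VV$ and a good triple $\bw$, consider the bilinear form
\[
S_\cP(\bu,\bv):=\sum_{\pi\in\mathfrak S_3}\operatorname{sgn}(\pi)\,\cP(u_{\pi(1)}\otimes v_{\pi(2)}\otimes w_{\pi(3)})
\]
on $\HH^0(A)^3\times\HH^0(B)^3$, which underlies Strassen's equations \cite{Strassen}. For a rank-$1$ tensor,
\begin{equation}\label{eq:cross}
S_{a\otimes b\otimes h}(\bu,\bv)=b(\bv)\cdot\bigl(h(\bw)\times a(\bu)\bigr),
\end{equation}
with the bilinear dot and cross products of $\CC^3$. This form has rank at most $2$, and its left kernel is given by $h(\bw)\times a(\bu)=0$. As in \cite{OO}, we use the kernel to locate the terms of a decomposition.

\begin{lemma}\label{lem:flattening}
Let $\bw$ be good and $G\in\{D,D'\}$. The evaluation maps $\HH^0(A)^3\to(E_\bw\otimes A)|_G$ and $\HH^0(B)^3\to(E_\bw\otimes B)|_G$ are onto. The form $S_\cT$ has rank $2r$, and its left kernel contains $f\bw$ for all $f\in\HH^0(A\otimes H^{-1})$.
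\end{lemma}
\begin{proof}
Since $\HH^1(A\otimes H^{-1})=0$, the space $\HH^0(A)^3$ maps onto $\HH^0(E_\bw\otimes A)$. By \cref{eq:acyclic}, the latter maps onto $(E_\bw\otimes A)|_G$. As $E_\bw^*\cong E_\bw\otimes H^{-1}$, the Serre duals of the bundles in \cref{eq:acyclic} are $E_\bw\otimes B(-D')$ and $E_\bw\otimes B(-D)$. So the same argument applies to $B$. By \cref{eq:T,eq:cross}, $S_\cT$ is the pullback of a perfect pairing between the $2r$-dimensional spaces $(E_\bw\otimes A)|_D$ and $(E_\bw\otimes B)|_D$. Finally, $f\bw$ maps to zero in $E_\bw\otimes A$.
\end{proof}

\begin{lemma}\label{lem:equations}
The curve $C\subset X$ is cut out, as a scheme, by the equations
\[
h(\bw)\times a(f\bw)=0\quad\text{and}\quad h(\bw)\times b(f'\bw)=0,
\]
where $\bw$ is good, $f\in\HH^0(A\otimes H^{-1})$, and $f'\in\HH^0(B\otimes H^{-1})$.
\end{lemma}
\begin{proof}
Good triples are dense, so the equations of the first kind span the image of the first map in the Koszul complex
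\[
\Lambda^2W\otimes\HH^0(A\otimes H^{-1})\longrightarrow W\otimes\HH^0(A)\longrightarrow\HH^0(A\otimes H).
\]
As $\HH^1(A\otimes H^{-2})=0$, the $\operatorname{Sym}W$-module $\bigoplus_{j\ge0}\HH^0(A\otimes H^{j-1})$ is $0$-regular. Hence it has a linear resolution, and so does its truncation to $j\ge1$ \cite[Section 1.8]{Laz}. The first fact makes the displayed complex exact in the middle. The second says that the kernel of its last map generates all relations among the global sections of $A$.

The equations of the first kind are therefore a presentation of the sheaf $A$ on $\PP^7$. Their zero scheme in $\PP^{n-1}\times\PP^7$ is $\operatorname{Proj}\operatorname{Sym}A=C$. The same holds for $B$. Together, the equations define $C\times_{\PP^7}C=C$.
\end{proof}

\subsection{The two sheets}
We first exclude all other decompositions of nearby tensors, including those with diverging terms. As in \cite{BB}, limits are taken in the Hilbert scheme of points.

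\begin{proposition}\label{prop:proper}
Let $\cT_\nu\to\cT$, where each $\cT_\nu$ is written as a sum of at most $r$ complex rank-$1$ tensors. Along a subsequence, there are exactly $r$ terms, and after reordering they converge to one of the two decompositions in \cref{eq:T}.
\end{proposition}
\begin{proof}
For each good $\bw$, \cref{lem:flattening} shows that $S_{\cT_\nu}$ has rank exactly $2r$ for large $\nu$. So $\cT_\nu$ has rank $r$, and its terms define a set $G_\nu$ of $r$ distinct points of $X$. The Hilbert scheme of $X$ is projective. Hence, along a subsequence, $G_\nu$ converges to a subscheme $G\subset X$ of length $r$.

Fix a good $\bw$. The intersection of the left kernels of the $r$ summands of $S_{\cT_\nu}$ has codimension at most $2r$, so it equals the left kernel of $S_{\cT_\nu}$ for large $\nu$. As the rank is constant, these kernels converge to that of $S_\cT$. Every $f\bw$ is thus a limit of triples $\bu_\nu$ for which $h(\bw)\times a(\bu_\nu)$ vanishes on $G_\nu$. Vanishing of a form on a subscheme is a closed condition on the pair, so $h(\bw)\times a(f\bw)$ vanishes on $G$. The same argument applies to right kernels. By \cref{lem:equations}, $G$ is a divisor on $C$.

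This divisor is independent, so $\langle G_\nu\rangle\to\langle G\rangle$ and $\cT\in\langle G\rangle$. By \cref{lem:divisors}, $G$ is $D$ or $D'$. The points of $G_\nu$ therefore converge to linearly independent points, and then the coefficients of $\cT_\nu$ converge as well.
\end{proof}

\begin{proposition}\label{prop:immersion}
The addition map $\Sigma$ is an immersion at both decompositions in \cref{eq:T}.
\end{proposition}
\begin{proof}
We treat $D$; the proof for $D'$ is identical. Write $\cX_p=a_p\otimes b_p\otimes h_p$, and suppose that tangent vectors $\dot\cX_p$ satisfy $\sum_{p\in D}\dot\cX_p=0$. Let $\mathbf z_p$ be the derivative of $h(\bw)\times a(f\bw)$ along $\dot\cX_p$. This cross product vanishes at $p$. Differentiating the identity $h(\bw)\cdot(h(\bw)\times a(f\bw))=0$ and \cref{eq:cross} therefore gives
\[
h_p(\bw)\cdot\mathbf z_p=0\quad\text{and}\quad\sum_{p\in D}b_p(\bv)\cdot\mathbf z_p=0\quad\text{for all }\bv.
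\]
By \cref{lem:flattening}, the vectors $b_p(\bv)$ can be prescribed independently modulo $h_p(\bw)$. Hence every $\mathbf z_p$ is zero. The equations of the second kind in \cref{lem:equations} are handled in the same way. So $\dot\cX_p$ is tangent to the cone over $C$, that is, $\dot\cX_p\in\langle2p\rangle$. The divisor $2D$ is independent by \cref{lem:divisors}, because $D\not\sim D'$. Thus all $\dot\cX_p$ vanish.
\end{proof}

\section{The intersection of the sheets}\label{sec:intersection}

The two sheets at $\cT$ meet where both decompositions persist. This locus is described by the germ $Z$, at the tuple of residues of $\omega$, of the scheme
\[
\{(\cX_1,\dots,\cX_{2r})\in\cS^{2r}\mid\cX_1+\dots+\cX_{2r}=0\}.
\]

\subsection{Deformations of the residues}
Let $\widehat T\subset\VV\otimes\OO_C$ be the bundle of tangent spaces of $\cS$ along $C$. In a local coordinate and a local trivialization of $L$, regard $\omega$ as a map to $\cS$. Then $\omega$ and its derivative $\omega'$ are sections of $\widehat T$. For $F\in\HH^0(\widehat T^*)$, the expression
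\[
\partial F:=F(\omega')-F(\omega)'
\]
is multiplied by $u$ when $\omega$ is multiplied by a function $u$. So it defines a section of $L\otimes K_C$. It vanishes if $F$ is the restriction of a linear form on $\VV$. The converse is proved in \cref{app:jets}.

\begin{lemma}\label{lem:jets}
Every $F\in\HH^0(\widehat T^*)$ with $\partial F=0$ is the restriction of an element of $\VV^*$.
\end{lemma}

\begin{proposition}\label{prop:transfer}
We have $Z\approx\Hilb_C$.
\end{proposition}
\begin{proof}
Let $\Phi$ be the problem of deforming the abstract curve $C$, its $2r$ marked points, and the form $\omega$. We require that the form has simple poles at the marked points and takes values in $\cS$ in local trivializations. We give smooth morphisms from $\Phi$ to $\Hilb_C$ and to $Z$. Fix a small extension $R'\to R$ with kernel $\RR\epsilon$ and an object $(C_R,\omega_R)$ of $\Phi$ over $R$.

\paragraph{The morphism to $\Hilb_C$}
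The form defines a map $C_R\to X$, whose third component embeds $C_R$ in $\PP^7_R$. It can be written as $\omega_R=a\otimes b\otimes h$, where $h$ is the tuple of coordinates, and $a,b$ are $n$-tuples of sections of line bundles $A_R,B_R$ with
\[
A_R\otimes B_R\otimes\OO(1)\cong K_{C_R/R}(D_R+D'_R).
\]
Suppose that the embedded curve has been lifted. Points and line bundles on a smooth curve always lift. So lift the marked points and $A_R$, and define the lifting of $B_R$ by the displayed formula. The sections $a,b$ lift because $\HH^1(A)=\HH^1(B)=0$. This proves smoothness.

\paragraph{The morphism to $Z$}
This morphism takes the residues of $\omega_R$. Suppose that they have been lifted to $\cX'_p\in\cS(R')$ with sum zero. Choose any lifting $C'$ of the marked curve. As $\cS$ is smooth, $\omega_R$ lifts locally to forms with values in $\cS$ and residues $\cX'_p$. Two such local liftings differ by $\epsilon$ times a section of $\widehat T\otimes K_C$. The obstruction to a global lifting is thus a class
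\[
o\in\HH^1(\widehat T\otimes K_C).
\]
Its image in $\HH^1(\VV\otimes K_C)=\VV$ is the obstruction to lifting $\omega_R$ as a $\VV$-valued form with these residues. That image is zero. Indeed, residues with sum zero are realized by some form on $C'$ with simple poles, its restriction differs from $\omega_R$ by a holomorphic form, and holomorphic forms lift.

We remain free to change $C'$ by a class $\xi\in\HH^1(L^{-1})$, where $L^{-1}$ is the sheaf of vector fields vanishing at the marked points. This changes the gluing maps by $\mathrm{id}+\epsilon\xi$. Up to sign, it changes $o$ by the class of the Lie derivative $\mathrm d(\iota_\xi\omega)$. It therefore suffices to show that
\[
\HH^1(L^{-1})\xrightarrow{\ \xi\mapsto\mathrm d(\iota_\xi\omega)\ }\HH^1(\widehat T\otimes K_C)\longrightarrow\VV
\]
is exact. For $F\in\HH^0(\widehat T^*)$, we have locally
\[
F\bigl((\xi\omega)'\bigr)=\bigl(\xi F(\omega)\bigr)'+\xi\,\partial F,
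\]
and the first term on the right has no residues. So the Serre dual of the sequence is
\[
\VV^*\longrightarrow\HH^0(\widehat T^*)\overset{\partial}{\longrightarrow}\HH^0(L\otimes K_C),
\]
which is exact by \cref{lem:jets}.
\end{proof}

\subsection{Segre manifolds}
We can now state the structure theorem.

\begin{theorem}[Two sheets with prescribed intersection]\label{thm:universal}
There is an absolute constant $\kappa$ with the following property. For every system $Y$ of size $s$ and every $r\ge s^\kappa$, there are $n<r$ and $\cT\in\RR^{n\times n\times8}$ such that, over both $\RR$ and $\CC$ and in a neighborhood of $\cT$:
\begin{enumerate}
\item $\sigma_r$ is the union of two analytic submanifolds $\cM_1,\cM_2$ through $\cT$, and all its elements have rank $r$;
\item the elements of $\cM_1\cap\cM_2$ have exactly two decompositions, the others have exactly one, and the condition numbers of all these decompositions are bounded;
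\item the germ of $\cM_1\cap\cM_2$ at $\cT$ is stably isomorphic to $Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $C$ from \cref{prop:curve}. If $\kappa$ is large enough, then $n=r-e/2$ satisfies \cref{eq:nr}. Define $\cT$ by \cref{eq:T}. By \cref{prop:immersion}, $\Sigma$ embeds small neighborhoods $U_1,U_2\subset\cS^r$ of the two decompositions, with bounded condition numbers. We take them so small that no point of $U_1$ is a reordering of a point of $U_2$. Put $\cM_i=\Sigma(U_i)$.

By \cref{prop:proper}, every expression of a tensor near $\cT$ as a sum of at most $r$ rank-$1$ tensors has $r$ terms and lies in $U_1\cup U_2$, up to order. Near $\cT$, the set $\cM_1\cup\cM_2$ is closed, so taking the closure adds nothing. This proves the first two claims. The intersection $\cM_1\cap\cM_2$ is the fiber product $U_1\times_\VV U_2$. Changing the signs of the last $r$ terms identifies its germ with $Z$. Finally, $Z\approx\Hilb_C\approx Y$ by \cref{prop:transfer,prop:curve}.
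\end{proof}

\begin{theorem}[Upper bound on the exponent]\label{thm:upper}
There are absolute constants $\kappa_2>0$ and $r_0$ such that, over both $\RR$ and $\CC$,
\[
\theta\bigl(\sigma_r^{(1,\dots,1)}\bigr)\le2^{-r^{\kappa_2}}
\]
whenever $d\ge3$, $r\ge r_0$, $n_1,n_2\ge r$, and $n_3\ge8$.
\end{theorem}
\begin{proof}
Let $\kappa_2=1/(2\kappa)$ and $N=2^j$ with $j=\lceil r^{\kappa_2}\rceil$. The system $x^N=0$ has size $s=O(j)$, so $r\ge s^\kappa$ for large $r$. By \cref{thm:universal,lem:sheets}, some $n\times n\times8$ tensor with $n<r$ has local exponent $1/N$. Enlarging the format does not change intrinsic distances.
\end{proof}

\subsection{Veronese manifolds}
For symmetric tensors, a high order can take the place of the large factors $\HH^0(A)$ and $\HH^0(B)$.

\begin{theorem}\label{thm:veronese}
For every system $Y$ and every sufficiently large $m$, there are $r$ and a real symmetric tensor $\cT$ of order $2m$ in eight variables such that the three conclusions of \cref{thm:universal} hold for $\sigma_r^{(2m)}$. In particular, every $1/N$ with $N\ge2$ is a local exponent of a secant variety of a Veronese manifold.
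\end{theorem}
\begin{proof}
Take the same curve $C$. Let $\VV^*$ be the space of forms of degree $2m$, and put $X=\PP^7$, $L=H^{2m}$, and $r=me-g+1$. For large $m$, the forms of degree $m$ in the ideal $I$ of $C$ cut out $C$, and $\HH^1$ vanishes for $I(m)$, $I(2m)$, and $I^2(2m)$.

Let $D$ consist of $r$ general real points. Then $H^m(-D)$ is a general line bundle of degree $g-1$, so it is acyclic and its square is not $K_C$. We need a divisor $D'\in|L\otimes K_C^{-1}(-D)|$ of distinct real points outside $D$. By Scheiderer's theorem \cite[Section 2]{Scheiderer}, every real divisor of sufficiently large degree on $C$ is equivalent to a sum of real points. Apply it after subtracting $g$ general real points. We obtain a point of $C(\RR)^r$ in the required fiber of the Abel map, at which this map is a submersion. The nearby real points of the fiber have Zariski dense image in the linear system. As its general member is reduced and avoids $D$, the divisor $D'$ exists. The bundle $H^m(-D')$ is Serre dual to $H^m(-D)$. So it is acyclic, and $D\not\sim D'$.

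Define $\omega$ and $\cT$ as before. \Cref{lem:divisors} holds because $\VV^*\to\HH^0(L)$ is onto. Replace $S_\cP$ by the catalecticant $(u,v)\mapsto\cP(uv)$ on forms of degree $m$, which has rank one on $\cS$. These forms map onto $H^m|_D$ and $H^m|_{D'}$. Hence the catalecticant of $\cT$ has rank $r$. Its kernel contains $\HH^0(I(m))$, which cuts out $C$, so the proof of \cref{prop:proper} applies with $r$ in place of $2r$. In \cref{prop:immersion}, pair $\sum\dot\cX_p=0$ with $uv$, where $u\in\HH^0(I(m))$ and $v$ vanishes at all but one point of the decomposition. This shows again that $\dot\cX_p\in\langle2p\rangle$, and the proof ends as before.

To prove \cref{lem:jets} here, subtract a form from $F$ so that $F(\omega)=0$. Then $F(\omega')=0$ too, so $F$ is a section of $(I/I^2)(2m)$. It lifts to a form because $\HH^1(I^2(2m))=0$. Thus $\Phi\to Z$ is smooth. Finally, on an embedded deformation of $C$, the marked points and $\omega$ amount to a section of $\OO(2m)\otimes K^{-1}$ with those points as its zeros. Such sections lift because $\HH^1(L\otimes K_C^{-1})=0$ for large $m$. So $\Phi\to\Hilb_C$ is smooth. We conclude as in \cref{thm:universal}, and the last claim follows from \cref{lem:sheets}.
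\end{proof}

\section{Low-rank approximation and averaging}\label{sec:application}

Uniqueness of a decomposition and a bounded condition number are the usual certificates that a tensor decomposition problem is well behaved. They do not prevent the following.

\begin{corollary}
Let $N\ge2$. For some $n<r\le(2+\log N)^{O(1)}$, there are real $n\times n\times8$ tensors $\cP_t,\cQ_t$ of rank $r$ with a common nonzero limit as $t\downarrow0$, such that for small $t>0$:
\begin{enumerate}
\item both are smooth points of $\sigma_r$ and have unique decompositions, with condition numbers bounded independently of $t$;
\item $\cQ_t$ is a strict local minimizer of the residual $\|\cP_t-\cdot\|$ on $\sigma_r$, with residual $\asymp t^N$;
\item along every curve in $\sigma_r$ from $\cQ_t$ to the global minimizer $\cP_t$, the residual reaches a value $\gtrsim t$;
\item in each warped geometry, every Fr\'echet mean of $\cP_t$ and $\cQ_t$ in $\sigma_r$ is at Euclidean distance $\gtrsim t$ from both.
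\end{enumerate}
\end{corollary}
\begin{proof}
Apply \cref{thm:universal} to $x^N=0$, and take $\cP_t,\cQ_t$ from \cref{lem:sheets}. Each lies on only one sheet, which gives the first claim. Since $\cQ_t$ is the unique point of $\cM_2$ nearest to $\cP_t$, the second follows. The third is part of \cref{lem:sheets}.

A Fr\'echet mean minimizes the sum of the squared intrinsic distances. For two points of a length space, it is a midpoint. Here it is thus at intrinsic distance $\asymp t$ from both points. It shares a sheet with one of them, so its Euclidean distance to that one is $\gtrsim t$. The same holds for the other, because $\|\cP_t-\cQ_t\|\asymp t^N$.
\end{proof}

The constants in these estimates depend on the construction, and the tensors are special. The corollary makes no claim about typical inputs or small ranks.

\appendix
\section{Proof of the technical results}\label{sec:appendix}

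\subsection{Proof of \cref{lem:semialgebraic}}\label{app:semialgebraic}
Call a set \emph{simple} if it is defined, without quantifiers, by polynomials of degree $2^{m^{O(1)}}$. By quantifier elimination \cite[Theorem 14.16]{BPR}, a formula built from simple sets with boundedly many quantifier blocks and $m^{O(1)}$ variables defines a simple set. In particular, $X$ is simple.

For $x,y\in X$, let $\rho(x,y)$ be the infimum, over the paths in $X$ from $x$ to $y$, of the largest distance of the path from $x$. In a semialgebraic set of bounded complexity inside a ball of radius $\rho$, two points of one component are joined by a curve of length $O(\rho)$ \cite[Chapter 4]{YC}. Hence $\dist_X\lesssim\rho$. As $X$ is compact and locally path connected, nearby points are joined by paths of uniformly small diameter. So $\rho$ is continuous, and
\[
\mu(\epsilon):=\max\{\rho(x,y)\mid\|x-y\|\le\epsilon\}
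\]
tends to $0$ with $\epsilon$. We show that $\mu$ satisfies an algebraic equation of degree $2^{m^{O(1)}}$.

\paragraph{Finitely many candidates for $\rho$}
For $\delta>0$, consider the coercive Lipschitz function
\[
f_{x,\delta}(z)=\|z-x\|+\delta^{-1}\min_{z'\in X}\|z-z'\|
\]
on $\RR^m$. Let $\rho_\delta$ be the infimum of its maximum over the paths in $\RR^m$ from $x$ to $y$. Then $\rho_\delta\le\rho(x,y)$, and $\rho_\delta$ increases to a limit $\rho_0$ as $\delta\downarrow0$. A Hausdorff limit of nearly optimal paths is a connected subset of $X$ that contains $x$ and $y$ and lies within $\rho_0$ of $x$. Components of semialgebraic sets are path connected, so $\rho_0=\rho(x,y)$.

By the mountain pass theorem for Lipschitz functions \cite{Chang}, $\rho_\delta$ is either the larger endpoint value $\|x-y\|$ or a Clarke critical value of $f_{x,\delta}$. A semialgebraic Lipschitz function has finitely many such values \cite{BDLS}. For fixed $x$, the pairs $(\delta,t)$ with $\delta>0$ and $t$ a critical value thus form a semialgebraic set of dimension at most one. Its closure meets $\delta=0$ in a finite set $\Lambda_x$. Hence
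\[
E:=\{(x,y,t)\mid x,y\in X,\ t\in\Lambda_x\cup\{\|x-y\|\}\}
\]
contains the graph of $\rho$ and has finite fibers over $X^2$. A point is Clarke critical exactly when $0$ is a convex combination of $m+1$ limits of gradients at nearby points. This takes boundedly many quantifier blocks and $m^{O(1)}$ variables to express, so $E$ is simple.

\paragraph{Finitely many candidates for $\mu$}
Since the fibers are finite, each $(x,y,t)\in E$ is a zero of a defining polynomial of $E$ that does not vanish identically in $t$ at $(x,y)$. Apply one projection step of cylindrical decomposition \cite[Theorem 5.16]{BPR}. It partitions $X^2$ into finitely many simple sets $U$ such that, over each connected component of $U$, these zeros form finitely many disjoint continuous graphs. The continuous function $\rho$ follows one graph over each component. So its graph over $U$ is open in $E_U:=E\cap(U\times\RR)$.

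Consequently, for some $U$, the number $\mu(\epsilon)$ is a local maximum value of the coordinate $t$ on $E_U\cap\{\|x-y\|\le\epsilon\}$. The set of all pairs of an $\epsilon$ and such a local maximum value is simple. Its fibers over $\epsilon$ are countable and semialgebraic, hence finite. It is therefore contained in finitely many plane algebraic curves of degree at most $q=2^{m^{O(1)}}$. By the Newton polygon, a branch $t(\epsilon)$ of such a curve that tends to $0$ is $O(\epsilon^{1/q})$. Thus $\mu(\epsilon)\lesssim\epsilon^{1/q}$. \qed

\subsection{Proof of \cref{prop:curve}}\label{app:curve}
We pass from equations to a configuration, then to a threefold, and then to a curve. These steps adapt, respectively, the scheme-theoretic form of Mn\"ev's construction \cite{LV,Vakil}, Mumford's use of blow-ups \cite{Mumford62}, and the hypersurface sections of Fantechi and Pardini \cite{FP}. Two standard facts supply the bounds \cite[Sections 1.8 and 7.3]{Laz}.
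\begin{itemize}
\item[(M)] The ideal sheaf of a smooth irreducible projective variety of degree $\delta$ is generated by forms of degree $\delta$.
\item[(G)] If $E$ is a globally generated bundle and $M$ an ample line bundle on a smooth projective variety, then $\HH^i(K\otimes E\otimes\det E\otimes M)=0$ for $i>0$.
\end{itemize}

\paragraph{The configuration}
Introduce free unknowns $t_0,\dots,t_s$ and put $y_i=z_i+t_i$. Where $t_0\ne0$, the five kinds of equations in \cref{eq:system} become
\begin{gather*}
y_k+t_i+t_j=t_k+y_i+y_j,\qquad y_k+y_it_j+t_iy_j=t_k+y_iy_j+t_it_j,\\
y_k+t_i=t_k+y_i,\qquad y_kt_0=t_kt_0+t_0,\qquad y_kt_0=t_kt_0.
\end{gather*}
Evaluate each side by \emph{gates} $w=uv$ and $w=u+v$, adding from left to right. Set $z=z^\star$ and view $u,v,w$ as polynomials in $t$. In a product, the factors depend on different variables. In a sum, only the first operand depends on $t_k$. So $u,v,w$ are distinct and nonconstant. We fix a general real base value of $t$, at which $0,1,u,v,w$ are distinct in every gate. Give each gate its own three unknowns. Up to free unknowns, the system now consists of $O(s)$ gates and $O(s)$ equalities between unknowns of different gates.

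Represent each gate by the six images of $\infty,0,1,u,v,w$ under a free element of $\mathrm{PGL}_2$. Choose these elements general and real at the base point, so that all the resulting points of $\PP^1$ are distinct. Write $\simeq$ for projective equivalence of quadruples. Then
\[
w=uv\iff(\infty,0,1,u)\simeq(\infty,0,v,w),\qquad w=u+v\iff(\infty,u,v,0)\simeq(\infty,v,u,w),
\]
and $u=u'$ if and only if $(\infty,0,1,u)\simeq(\infty,0,1,u')$. These equivalences hold over every $R$. So each equation has the form $\xi\simeq\xi'$ for two quadruples of our points.

For each equation, introduce a new quadruple $\zeta$, and replace the equation by $\xi\simeq\zeta\simeq\xi'$. This adds three free parameters, which we again take general and real. In $\PP^1\times\PP^1$, mark the points $(\xi_i,\zeta_i)$ and $(\xi'_i,\zeta_i)$ for $i=1,\dots,4$. Also mark the horizontal and vertical lines through them, and the graphs of the two projective maps taking $\xi$ and $\xi'$ to $\zeta$. By generality, the only incidences between marked points and marked curves are the intended ones. Let $J$ be the problem of deforming these $O(s)$ points and curves while keeping the incidences. The lines record the points of $\PP^1$, and the graphs impose the equations. Hence $J\approx Y$.

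\paragraph{The threefold}
Let $\pi\colon\widetilde U\to U$ be the blow-up of a smooth projective threefold along a smooth curve $\Gamma$, possibly disconnected. The cokernel of $T_{\widetilde U}\to\pi^*T_U$ is the universal quotient bundle of $N_\Gamma$ on the exceptional divisor \cite[Lemma 15.4]{Fulton}. Therefore, $R\pi_*T_{\widetilde U}$ is the sheaf $\ker(T_U\to N_\Gamma)$, which controls the deformations of the pair $(U,\Gamma)$. So $\Def(U,\Gamma)\to\Def(\widetilde U)$ is bijective on tangent and obstruction spaces, and hence smooth.

Let $S$ be the blow-up of $\PP^1\times\PP^1$ at the marked points. Then $V_1=S\times\PP^1$ is the blow-up of the rigid variety $(\PP^1)^3$ along disjoint lines, whose deformations are the motions of the marked points. Thus these motions map smoothly to $\Def(V_1)$. Place the strict transforms of the marked curves in distinct real fibers $S\times\{\tau\}$. Let $\Gamma$ be their disjoint union and $V$ the blow-up of $V_1$ along $\Gamma$.

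Fix a motion of the marked points over $R$, with blow-up $S_R$. A deformation of a component of $\Gamma$ in $S_R\times\PP^1$ has only constant regular functions, so it lies in a fiber. There it is a relative divisor, and its line bundle is determined because $\HH^1(\OO_S)=0$. It is therefore the strict transform of a curve of the same bidegree through the corresponding moved points. So $J$, with the levels $\tau$ as additional free parameters, is the pullback of $\Def(V_1,\Gamma)$ along a smooth morphism to $\Def(V_1)$. We conclude that
\[
Y\approx J\approx\Def(V_1,\Gamma)\approx\Def(V).
\]

\paragraph{The embedding}
We write line bundles additively on threefolds. Suppose that $H_0$ is very ample and that we blow up disjoint smooth curves of total degree $q$, with exceptional divisor $\Xi$. By (M), applied to each curve, $qH_0-\Xi$ is globally generated and $(q+1)H_0-\Xi$ is very ample. Its degree is at most $(q+1)^3H_0^3$. Applying this twice gives a real very ample bundle $H_1$ on $V$ of degree $\delta_1\le s^{O(1)}$.

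Eight general sections of a very ample bundle $H$ of degree $\delta$ embed $V$ in $\PP^7$. Let $N_V$ be the normal bundle. By (M), $N_V^*(\delta)$ is globally generated, and so is
\begin{equation}\label{eq:det}
\det\bigl(N_V^*(\delta)\bigr)=(4\delta-8)H-K_V.
\end{equation}
Applying this to $H_1$ shows that the bundle $H:=4\delta_1H_1$, which we use from now on, makes $jH-K_V$ ample for all $j\ge1$. By Kodaira vanishing and the rationality of $V$,
\[
\HH^i(jH)=0\quad(i>0,\ j\ge0)\qquad\text{and}\qquad\HH^2(-jH)=0\quad(j>0).
\]
Put $\delta=H^3$ and $l=5\delta$. The bundle $K_V+4H$ is $0$-regular, hence globally generated. So $K_V+(j-5\delta+8)H$ is ample for $j\ge l$. Using this as $M$ and $N_V^*(\delta)$ as $E$ in (G), we obtain from \cref{eq:det} that $K_V\otimes N_V^*(j)$ has no higher cohomology for $j\ge l$. By Serre duality,
\begin{equation}\label{eq:normal}
\HH^1(N_V(-l))=\HH^2(N_V(-2l))=0
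\end{equation}
for every embedding of $V$ in $\PP^7$ by sections of $H$.

\paragraph{The curve}
Let $C$ be the intersection of two general real members of $|lH|$ through a real point of $V$. It is smooth and connected. Its degree $e=l^2\delta\le s^{O(1)}$ is even. Its genus is at most $e^2$, and it is positive because $K_V+2lH$ is ample. This proves the first claim.

The bundle $H|_C$ is the square of a very ample bundle $P$. Let $u,v$ be sections of $2\delta_1H_1$ without a common zero on $C$. For $\bw=(u^2,uv,v^2)$, the sequence \cref{eq:E} is pulled back from $\PP^1$, and $E_\bw\cong P\oplus P$. So $E_\bw\otimes M$ is acyclic when $P\otimes M$ is a noneffective bundle of degree $g-1$. By semicontinuity, the same holds for a general triple in $\HH^0(V,H)$. Embedding $V$ by eight general real sections of $H$ thus gives the third claim.

Finally, let $\Psi$ be the problem of deforming the pair $C\subset V$ in $\PP^7$. The ideal $I$ of $C$ in $V$ has the resolution
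\[
0\longrightarrow\OO_V(-2l)\longrightarrow\OO_V(-l)^2\longrightarrow I\longrightarrow0.
\]
It gives $\HH^1(I(l))=0$ and, by \cref{eq:normal}, $\HH^1(I\otimes N_V)=0$.

The morphism $\Psi\to\Def(V)$ is smooth. Indeed, the Euler sequence gives $\HH^1(T_{\PP^7}|_V)=0$, so the embedding extends to any lifting of $V_R$. Since $\HH^1(I(l))=0$, the curve $C_R$ is cut out in $V_R$ by two sections of $\OO(l)$, and these lift because $\HH^1(lH)=0$.

The morphism $\Psi\to\Hilb_C$ is smooth as well. Given a lifting of $C_R$, local equations of $V_R$ lift to its ideal. The resulting local liftings of $V_R$ form a torsor under $I\otimes N_V$, and $\HH^1(I\otimes N_V)=0$. Hence $\Hilb_C\approx\Def(V)\approx Y$. \qed

\subsection{Proof of \cref{lem:jets}}\label{app:jets}
The tangent space of $\cS$ at $a\otimes b\otimes h$ is spanned by the tensors obtained by varying one factor. So $F$ is determined by three sections
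\begin{gather*}
F_1(x;t)\in\HH^0(A)\otimes\HH^0(B\otimes H),\qquad F_2(y;t)\in\HH^0(B)\otimes\HH^0(A\otimes H),\\
F_3(z;t)\in W\otimes\HH^0(A\otimes B),
\end{gather*}
which we write as functions in local trivializations. They satisfy $F_i(t;t)=F(\omega)(t)$, and $F(\omega')$ is the sum of their derivatives in the first argument at $(t;t)$. We seek $G(x,y,z)\in\VV^*$ with
\[
G(x,t,t)=F_1(x;t),\qquad G(t,y,t)=F_2(y;t),\qquad G(t,t,z)=F_3(z;t).
\]

The map $\HH^0(A)\otimes\HH^0(B)\to\HH^0(A\otimes B)$ is onto. After subtracting an element of $\VV^*$, we may thus assume $F_3=0$. Then $F(\omega)=0$, so locally near the diagonal $\Delta\subset C\times C$,
\[
F_1(x;y)=(x-y)G_1(x,y)\quad\text{and}\quad F_2(y;x)=(x-y)G_2(x,y).
\]
The hypothesis $\partial F=0$ says that $G_1=G_2$ on $\Delta$. Let $\mathcal H$ be the kernel of the difference map $\mathrm{pr}_1^*H\oplus\mathrm{pr}_2^*H\to H|_\Delta$. It has rank $2$ and determinant $P=(H\boxtimes H)(-\Delta)$. We have shown that $(F_2(y;x),F_1(x;y))$ is a section of $\mathcal H\otimes(A\boxtimes B)(-\Delta)$.

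Because $W$ separates points and tangent vectors, the map $W\otimes\OO\to\mathcal H$, $w\mapsto(w(x),w(y))$, is onto. Let $\mathcal K$ be its kernel, a bundle of rank $6$; kernel bundles of this kind are used in \cite{EL}. A preimage of our section in $W\otimes\HH^0((A\boxtimes B)(-\Delta))\subset\VV^*$ is the required $G$. So it suffices to prove
\begin{equation}\label{eq:vanish}
\HH^1\bigl(\mathcal K\otimes(A\boxtimes B)(-\Delta)\bigr)=0.
\end{equation}
The bundle $E=\mathcal K\otimes P\cong\Lambda^5\mathcal K^*$ is globally generated, with determinant $P^5$. The bundle in \cref{eq:vanish} is $K_{C\times C}\otimes E\otimes\det E\otimes M$, where
\[
M=\bigl((A\otimes K_C^{-1}\otimes H^{-6})\boxtimes(B\otimes K_C^{-1}\otimes H^{-6})\bigr)(5\Delta).
\]
Numerically, $M$ is $q(f_1+f_2)+5\Delta$, where $f_1,f_2$ are the fibers of the projections and $q=n-g+1-6e>5g$ by \cref{eq:nr}. It has degree $2q+10-10g>0$ on $\Delta$ and positive degree on every other irreducible curve. Being numerically effective as a divisor class, in the sense that it is a positive combination of $f_1,f_2,\Delta$, it also has positive self-intersection. By the Nakai--Moishezon criterion, $M$ is ample, and (G) gives \cref{eq:vanish}. \qed

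\begin{thebibliography}{99}
\bibitem{AC} E.~Angelini and L.~Chiantini, \emph{On the identifiability of ternary forms}, Linear Algebra Appl., 599 (2020); arXiv:1901.01796.
\bibitem{Artin} M.~Artin, \emph{On the solutions of analytic equations}, Invent. Math., 5 (1968).
\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, \emph{Clarke subgradients of stratifiable functions}, SIAM J. Optim., 18 (2007).
\bibitem{BV} P.~Breiding and N.~Vannieuwenhoven, \emph{The condition number of join decompositions}, SIAM J. Matrix Anal. Appl., 39 (2018).
\bibitem{BB} W.~Buczy\'nska and J.~Buczy\'nski, \emph{Secant varieties to high degree Veronese reembeddings, catalecticant matrices and smoothable Gorenstein schemes}, J. Algebraic Geom., 23 (2014).
\bibitem{Chang} K.-C.~Chang, \emph{Variational methods for non-differentiable functionals and their applications to partial differential equations}, J. Math. Anal. Appl., 80 (1981).
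\bibitem{CC} L.~Chiantini and C.~Ciliberto, \emph{On the concept of $k$-secant order of a variety}, J. London Math. Soc., 73 (2006).
\bibitem{EL} L.~Ein and R.~Lazarsfeld, \emph{The gonality conjecture on syzygies of algebraic curves of large degree}, Publ. Math. IH\'ES, 122 (2015).
\bibitem{FP} B.~Fantechi and R.~Pardini, \emph{On the Hilbert scheme of curves in higher-dimensional projective space}, Manuscripta Math., 90 (1996).
\bibitem{Fulton} W.~Fulton, \emph{Intersection Theory}, 2nd ed., Springer, 1998.
\bibitem{JSVV} S.~Jacobsson, L.~Swijsen, J.~Van der Veken, and N.~Vannieuwenhoven, \emph{Warped geometries of Segre--Veronese manifolds}, arXiv:2410.00664.
\bibitem{KKKL} K.~U.~Katz, M.~G.~Katz, D.~Kerner, and Y.~Liokumovich, \emph{Determinantal variety and normal embedding}, arXiv:1602.01227.
\bibitem{KPR} D.~Kerner, H.~M.~Pedersen, and M.~A.~S.~Ruas, \emph{Lipschitz normal embeddings in the space of matrices}, arXiv:1703.04520.
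\bibitem{KO} K.~Kurdyka and P.~Orro, \emph{Distance g\'eod\'esique sur un sous-analytique}, Rev. Mat. Univ. Complut. Madrid, 10 (1997).
\bibitem{Laz} R.~Lazarsfeld, \emph{Positivity in Algebraic Geometry I, II}, Springer, 2004.
\bibitem{LV} S.~H.~Lee and R.~Vakil, \emph{Mn\"ev--Sturmfels universality for schemes}, in A Celebration of Algebraic Geometry, AMS, 2013.
\bibitem{Mnev} N.~E.~Mn\"ev, \emph{The universality theorems on the classification problem of configuration varieties and convex polytopes varieties}, in Lecture Notes in Math. 1346, Springer, 1988.
\bibitem{Mumford62} D.~Mumford, \emph{Further pathologies in algebraic geometry}, Amer. J. Math., 84 (1962).
\bibitem{Mumford70} D.~Mumford, \emph{Varieties defined by quadratic equations}, in Questions on Algebraic Varieties, Cremonese, 1970.
\bibitem{OO} L.~Oeding and G.~Ottaviani, \emph{Eigenvectors of tensors and algorithms for Waring decomposition}, J. Symbolic Comput., 54 (2013).
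\bibitem{Scheiderer} C.~Scheiderer, \emph{Sums of squares of regular functions on real algebraic varieties}, Trans. Amer. Math. Soc., 352 (2000).
\bibitem{Sernesi} E.~Sernesi, \emph{Deformations of Algebraic Schemes}, Springer, 2006.
\bibitem{Strassen} V.~Strassen, \emph{Rank and optimal computation of generic tensors}, Linear Algebra Appl., 52/53 (1983).
\bibitem{Vakil} R.~Vakil, \emph{Murphy's law in algebraic geometry: Badly-behaved deformation spaces}, Invent. Math., 164 (2006).
\bibitem{YC} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}

\end{document}
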